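# Every Head Atom Counts: A Strict Hierarchy for Restricted Chase Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules are routinely assumed to have small heads, since large heads can be broken up with fresh predicates. Carral, Larroque, Mugnier and Thomazo showed that a suitable decomposition into atomic heads is harmless for most notions of chase termination. They left open whether some such normalisation preserves the termination of the restricted chase, that is, the finiteness of all fair derivations on all factbases. We show that no bound on head size is compatible with this property. For every $k\ge1$, we give a terminating rule set with at most $k+1$ atoms per head that is not equivalent to any finite terminating rule set with at most $k$ atoms per head. Here, equivalence means agreement on Boolean conjunctive query entailment for all factbases and queries over the original predicates. The result allows fresh predicates of any arity, makes no computability assumption, and still holds if only the pieces of the heads are bounded.

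## 1 Introduction

Existential rules describe how an incomplete set of facts should be completed, possibly with individuals that have no name. The *chase* performs this completion. When it halts, conjunctive queries can be evaluated directly on its result. Its *restricted* variant (Fagin et al. 2005) applies a rule only if the head is not yet satisfied, so its behaviour depends on the order of applications. A rule set *terminates* for this variant if every fair order is finite on every factbase.

Much of what is known about this property concerns small heads. The first decision procedures for linear (Leclère et al. 2019), guarded and sticky rules (Gogacz, Marcinkowski, and Pieris 2020) assume a single head atom. For entailment, this assumption costs nothing. Carral et al. (2022) examined what it costs for termination. Their two-way atomic decomposition preserves every notion of termination they consider, except the termination of the restricted chase. For that notion, they rule out computable transformations into atomic heads that preserve both termination and non-termination. They leave open whether a normalisation could preserve termination while sometimes gaining it.

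The same question arises for every bound on head size. For instance, Gerlach et al. (2025) present their decision procedure for linear rules with two-atom heads, and point out that they have no termination-preserving normalisation into this form.

Existing techniques do not answer these questions. Recursion-theoretic arguments, which now reach $\Pi^1_1$-completeness (Carral et al. 2025), need a transformation that preserves both answers. The fairness theorem of Gogacz, Marcinkowski, and Pieris (2020) allows one to ignore fairness for atomic heads, but it fails for larger ones. Indeed, two head atoms suffice for the *emergency brake* of Krötzsch, Marx, and Rudolph (2019), which turns fairness into termination. With such brakes, terminating rule sets express all decidable homomorphism-closed Boolean queries (Bourgaux et al. 2021). A lower bound must therefore hold against rule sets that eventually compute arbitrary information about their input.

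**Contributions.** We show that head size induces a hierarchy that is strict at every level. For each $k\ge1$, we construct a terminating rule set $\mathcal R_{k+1}$ whose heads have at most $k+1$ atoms (Section 3). We then consider any finite rule set that has the same query entailments, for factbases and queries over the predicates of $\mathcal R_{k+1}$. If its head pieces have at most $k$ atoms, we construct an infinite fair restricted derivation for it (Sections 4–6). The case $k=1$ answers the question of Carral et al., and the general case completes Table 1.

| $\mathbb O$ | $\mathbb{SO}$ | $\exists$-$\mathbb R$ | $\forall$-$\mathbb R$ | $\exists$-$\mathbb{DF}$-$\mathbb R$ | $\forall$-$\mathbb{DF}$-$\mathbb R$ | $\mathbb E$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 1 | 1 | **no bound** | 1 | 1 | 1 |

*Table 1: Head size achievable by a termination-preserving normalisation, for the oblivious, semi-oblivious, restricted, Datalog-first restricted and equivalent chase. The prefixes $\exists$ and $\forall$ stand for some and all fair derivations. The entries "1" are due to Carral et al. (2022).*

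The infinite derivation maintains many recent nulls that look alike to the rules, although they stand for different elements of a universal model. It replaces these nulls faster than fairness can reveal their differences. We borrow supports from the theory of nominal sets (Pitts 2013), and the name *sunflower* from Erdős and Rado (1960). Running indistinguishable processes in lockstep is a classical idea in distributed computing (Angluin 1980), where the hierarchy of multi-register assignments (Herlihy 1991) is an analogue of our result. We use no theorem from these works.

## 2 Preliminaries

**Rules.** We follow the setting of Carral et al. (2022). A *factbase* is a finite set of atoms over constants and variables, and so is a *Boolean conjunctive query* (BCQ). A *rule* has the form $B[\vec x,\vec y]\to\exists\vec z.H[\vec x,\vec z]$, where $\vec x$ is its *frontier*. Rule sets are finite.

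Link two head atoms if they share an existential variable. The connected components are the *pieces* of the rule (Baget et al. 2011). The *width* of a rule set is the largest number of atoms in one of its pieces. It is at most the largest number of atoms in a head.

**The chase.** A *trigger* on a factbase $I$ consists of a rule and a homomorphism from its body to $I$. The *frontier* of the trigger is the image of $\vec x$. We identify triggers that have the same rule and frontier. A *witness* of a trigger is the image of the head under a homomorphism to $I$ that agrees with the trigger on $\vec x$. The trigger is *satisfied* if it has a witness, or equivalently if each piece has one. *Applying* it adds its *output*, a copy of the head with fresh variables, called *nulls*, for $\vec z$.

An $\mathbb R$-*derivation* from $\langle\mathcal R,F\rangle$ starts with $F$ and repeatedly applies an unsatisfied trigger. It is *fair* if every trigger on one of its factbases is eventually satisfied. The result of a fair derivation is a model, and a BCQ maps to it exactly when the BCQ is entailed by $\langle\mathcal R,F\rangle$. The class $\mathit{CT}^{\mathbb R}_{\forall\forall}$ contains the rule sets whose fair $\mathbb R$-derivations are finite for every factbase.

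**Normalisation procedures.**

**Definition 1.** A rule set $\mathcal R'$ is a *reformulation* of $\mathcal R$ if, for all factbases $F$ and BCQs $Q$ over the predicates of $\mathcal R$, we have $\langle\mathcal R,F\rangle\models Q$ iff $\langle\mathcal R',F\rangle\models Q$. A *normalisation procedure* maps each rule set to a reformulation of it. It *preserves termination* of the $\mathbb R$-chase if it maps $\mathit{CT}^{\mathbb R}_{\forall\forall}$ into itself.

A reformulation may use constants and fresh predicates, and it need not be a conservative extension.

## 3 A Terminating Rule Set with One Large Head

For $m\ge2$, let $\mathcal R_m$ consist of the following rules, where $j$ ranges over $\{1,\dots,m\}$. Let $\Sigma$ be its set of predicates.

$$
\begin{aligned}
\mathtt{Lt}(u,v)\wedge\mathtt{Lt}(v,w)&\to\mathtt{Lt}(u,w)&&(1)\\
\mathtt B(b)\wedge\mathtt{Lt}(v,v)&\to\mathtt{Re}(b)&&(2)\\
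\mathtt B(b)\wedge\mathtt{Re}(b)&\to\mathtt{Lt}(b,b)&&(3)\\[1ex]
\mathtt T(u,x)\wedge\mathtt T(u,y)\wedge\mathtt{Lt}(u,v)\wedge\mathtt B(b)&\to\mathtt{Nd}(v,x,y,b)&&(4)\\
\mathtt{Nd}(v,x,y,b)\wedge\mathtt B(b)&\to\exists z.\,\mathtt{Nd}(v,x,y,z)\wedge\mathtt{Re}(z)&&(5)\\
\mathtt{Nd}(v,x,y,z)\wedge\mathtt{Re}(z)&\to\mathtt T(v,z)&&(6)\\
\mathtt{Nd}(v,x,y,z)\wedge\mathtt{Re}(z)&\to\mathtt{Sub}(z,x)\wedge\mathtt{Sub}(z,y)&&(7)\\
\mathtt{Sub}(z,x)\wedge\mathtt{Sub}(x,y)&\to\mathtt{Sub}(z,y)&&(8)\\[1ex]
\mathtt T(u,w)&\to\mathtt{Lst}(w,u,w)&&(9)\\
\mathtt{Lst}(w,u,x)\wedge\mathtt{Sub}(w,y)\wedge\mathtt{Lt}(u,v)\wedge\mathtt B(b)&\to\mathtt C(w,v,x,y,b)&&(10)\\
\mathtt C(w,v,x,y,b)\wedge\mathtt B(b)&\to\exists z.\,\mathtt C(w,v,x,y,z)\wedge\mathtt{Re}(z)&&(11)\\
\mathtt C(w,v,x,y,z)\wedge\mathtt{Re}(z)&\to\mathtt{Lst}(w,v,z)\wedge\mathtt{Sc}(w,z,z)&&(12)\\[1ex]
\mathtt{Sc}(w,l,z)\wedge\mathtt C(w,v,x,y,z)\wedge\mathtt{Re}(z)&\to\mathtt A_j(w,l,v,y)&&(13)\\
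\mathtt{Sc}(w,l,z)\wedge\mathtt C(w,v,x,y,z)\wedge\mathtt{Re}(z)\wedge\textstyle\bigwedge_j\mathtt A_j(w,l,v,y)&\to\mathtt{Sc}(w,l,x)&&(14)\\[1ex]
\textstyle\bigwedge_j\mathtt{Sc}(w_j,l_j,w_j)&\to\exists v,y.\textstyle\bigwedge_j\mathtt A_j(w_j,l_j,v,y)&&(15)\\
\mathtt{Lt}(u,v)\wedge\textstyle\bigwedge_j\big(\mathtt A_j(w_j,l_j,v,y)\wedge\mathtt A_j(w_j,l_j,v',y')\big)&\to\mathtt T(u,v')&&(16)
\end{aligned}
$$

The predicate $\mathtt{Lt}$ orders a set of levels given in the factbase. If it has a cycle, Rules (1)–(3) pull an emergency brake: every brake ($\mathtt B$) becomes real ($\mathtt{Re}$), which stops Rules (5) and (11).

Rules (4)–(8) build binary trees, level by level. We call the nulls of Rule (5) *nodes*. Rules (9)–(12) build lists of subtrees of a tree $w$, the *owner* of these lists. We call the nulls of Rule (11) *cells*. If $w=z_0,z_1,\dots,z_n=l$ and each cell $z_i$ is created in the atom $\mathtt C(w,v_i,z_{i-1},y_i,z_i)$, then the pairs $(v_i,y_i)$ are the *entries* of $l$. Rules (13) and (14) scan a list and announce each entry before moving on.

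Rule (15) asks for a common entry of $m$ completely scanned lists. Rule (16) turns an answer $v'$ into a tree, provided that the lists really have a common entry. In that case Rule (15) is already satisfied when the scans finish, so it creates no null that could restart the process.

**Proposition 2.** *For every $m\ge2$, we have $\mathcal R_m\in\mathit{CT}^{\mathbb R}_{\forall\forall}$.*

*Sketch.* The argument above covers the lists whose owner is a node. The factbase may also contain ill-formed lists and scans, but their owners give rise to only finitely many announcements. The full proof is in Appendix A. ∎

For a number $\lambda$ chosen in the next section, we consider the variable-free factbases
$$F_n=\{\mathtt B(\mathit{br})\}\cup\{\mathtt{Lt}(i,i')\mid 0\le i<i'\le\lambda\}\cup\{\mathtt T(0,s^0_i),\mathtt T(0,s^1_i)\mid 1\le i\le n\}.$$
Let $N$ be the result of a fair $\mathbb R$-derivation from $\langle\mathcal R_m,F_1\rangle$. The next lemma is also proved in Appendix A.

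**Lemma 3.**

1. *Every $\mathtt{Nd}$- or $\mathtt C$-atom of $N$ whose last argument is real was created together with that argument, and all owners are nodes.*
2. *Let $p_1,\dots,p_\ell$ be distinct levels. For each $j$, let $\mathtt{Sc}(w_j,l_j,w_j)\in N$, where $l_j$ has the entries $(p_i,y^j_i)$ for $1\le i\le\ell$. Suppose that $q$ is the only $i$ with $y^1_i=\dots=y^m_i$. If $\mathtt A_j(w_j,l_j,v,y)\in N$ for all $j$, then $v=p_q$.*

## 4 Replaying Rules Symmetrically

Fix a reformulation $\mathcal R'$ of $\mathcal R_m$. Let $r$ bound the number of atoms and the number of terms in each of its rules. We choose the constants of $F_n$ outside $\mathcal R'$. A factbase is *reachable* if it occurs in an $\mathbb R$-derivation from some $\langle\mathcal R',F_n\rangle$. To *extend* it is to continue that derivation.

**Scripts.** Consider a constant-free rule $B\to\exists\vec z.H$ over $\Sigma$ that is entailed by $\mathcal R_m$. Replace the variables of $B$ by fresh constants. By Definition 1, some finite derivation from $\langle\mathcal R',B\rangle$ produces a match of $H$. Turning the constants back into variables gives a *script* $B=B_0\subseteq\dots\subseteq B_L$, each step of which applies a trigger of $\mathcal R'$.

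A *run* of the first $s$ steps in a factbase $I$ is a homomorphism $\eta$ from $B_s$ to $I$. Its *next trigger* is the image under $\eta$ of the trigger of step $s+1$. Any witness of that trigger prolongs the run. A complete run provides a match of $H$.

We fix four scripts, with lengths $L_{\rm pair},L_{\rm join},L_{\rm mark},L_{\rm list}$.

- The *pair script* is for the rule with the body of (4) and the head $\exists z.\,\mathtt{Nd}(v,x,y,z)\wedge\mathtt{Re}(z)\wedge\mathtt T(v,z)$.
- The *join script* is for Rule (15).
- The *mark script* is for Rule (16).
- For the *list script*, we first choose a length $\ell=2^{\ell'}$. Consider the operation that subtracts the number of terms of the join script and then halves $r$ times, rounding down. We take $\ell$ so large that $L_{\rm join}$ such operations leave at least 2. The script is for the rule with body
$$\mathtt B(b)\wedge\textstyle\bigwedge_{i=1}^{\ell}\mathtt T(u_0,y_i)\wedge\bigwedge_{i=1}^{\ell'+\ell}\mathtt{Lt}(u_{i-1},u_i)$$
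and head
$$\exists z_0,\dots,z_\ell.\ \mathtt{Sc}(z_0,z_\ell,z_0)\wedge\textstyle\bigwedge_{i=1}^{\ell}\big(\mathtt C(z_0,u_{\ell'+i},z_{i-1},y_i,z_i)\wedge\mathtt{Re}(z_i)\wedge\bigwedge_j\mathtt A_j(z_0,z_\ell,u_{\ell'+i},y_i)\big).$$
This rule is entailed: build a tree $z_0$ with leaves $y_1,\dots,y_\ell$, list these leaves, and scan the list.

The remaining parameters are defined in the following order:
$$\mu=2r^2L_{\rm pair}+r,\qquad \rho=\mu+r(L_{\rm list}+L_{\rm join}+L_{\rm mark}),$$
$$\delta_0=1,\qquad\delta_{i+1}=\delta_i+rL_{\rm pair}(\delta_i+1),\qquad d=\delta_\rho+1,\qquad\lambda=d+\ell'+\ell .$$
None of them depends on $n$.

**Values.** In this section and the next, we assume that $\langle\mathcal R',F_1\rangle$ has a finite fair $\mathbb R$-derivation, with result $U$. The $\Sigma$-atoms of $U$ form an entailed BCQ, so some homomorphism $h$ maps them to $N$. Choose once and for all a witness for every trigger on $U$.

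Every reachable factbase is mapped into $U$ by the following function $g$. It sends $s^0_i$ to $s^0_1$ and $s^1_i$ to $s^1_1$, and it fixes the other constants. It sends the nulls of a trigger $t$ to the corresponding terms in the chosen witness of $g(t)$. The *value* of a term $u$ that occurs in a $\Sigma$-atom is $\mathsf{val}(u)=h(g(u))$. Thus $\mathsf{val}$ maps the $\Sigma$-atoms of every reachable factbase into $N$.

**Local symmetry.** Our factbases will be symmetric only near the terms we are working with. The next definition measures how far this symmetry reaches.

**Definition 4.** A *layout* of a factbase specifies:

- a set of *movable* terms, the others being *fixed* (constants of $\mathcal R'$ are always fixed);
- a set of *regular* atoms, which includes all atoms without movable terms;
- a set of *explored* movable terms.

A term is *known* if it is fixed or explored. A *path from $u$* is a sequence of atoms in which the first contains $u$ and consecutive ones share a movable term. The layout has *margin* $\nu$ if every path of at most $\nu$ atoms from an explored term consists of regular atoms.

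Any set of atoms splits into *components* connected by paths. For a witness $W$, let $W^+$ be the union of the components that contain a movable frontier term, and let $W^-=W\setminus W^+$. These two parts share only fixed terms.

Adding regular atoms over known terms and new known nulls preserves the margin. This is because any path can be shortened to start after its last new atom.

**Lemma 5.** *Let $I$ have a layout with margin $r$. Let $O$ be a set of atoms whose terms are known or are fresh nulls, which we regard as movable. Let $f$ be a map on terms that is the identity on fixed terms and sends $O$ and the regular atoms of $I$ into $I$. If a trigger $t$ with known frontier is satisfied in $I\cup O$, then $f(t)$ is satisfied in $I$.*

*Proof.* Let $W$ be a witness, so $|W|\le r$. Consider a component of $W$ that contains an explored term or an atom of $O$. A movable term shared by an atom of $O$ and an atom of $I$ is explored. Hence each atom of this component outside $O$ lies on a path of at most $r$ atoms of $I$ from an explored term, and is regular.

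Apply $f$ to all such components and leave the others unchanged. This is consistent because components share only fixed terms. All movable frontier terms are explored, so the result is a witness of $f(t)$ in $I$. ∎

**Definition 6.** A *frame* is a reachable factbase with a layout and finitely many disjoint finite *classes* of *indices*. Each index has *colour* 0 or 1. Each term $u$ has a *support* $\mathsf{supp}(u)$, which contains at most one index per class and is non-empty iff $u$ is movable. The support of an atom or a frontier is the union of the supports of its terms.

A *renaming* is a map $e$, not necessarily injective, that sends each class into itself. The monoid of renamings acts on the terms, subject to three conditions:

- (F1) $\mathsf{supp}(eu)=e(\mathsf{supp}(u))$, and $eu$ depends only on the restriction of $e$ to $\mathsf{supp}(u)$.
- (F2) Renamings preserve explored terms and regular atoms. The support of a regular atom has at most one index per class.
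- (F3) If $e$ preserves the colours of the indices in $\mathsf{supp}(u)$, then $g(eu)=g(u)$.

The frame has *size* $n$ if every class has at least $n$ indices of each colour.

The *classes of a term* are those that its support meets. A *tuple* $\vec a$ selects one index $a_c$ from each class $c$. We write $u[\vec a]$ for the image of $u$ under the renaming that sends all of $c$ to $a_c$, and likewise for atoms and triggers. A run is *based* at $\vec a$ if its terms are known and have supports within $\vec a$.

To *reserve* an index is to delete it from its class and from all supports. Terms left with an empty support become fixed, and atoms left with an empty support become regular. The remaining renamings act as before, once extended by the identity on the reserved index. The result is again a frame, with the same margin.

The next lemma performs one step of a script for all tuples at once.

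**Lemma 7.** *Consider a frame with margin $\nu\ge r$ and size $r+3$, and a based run with next trigger $t$. We can extend the frame to one with margin $\nu-r$, and prolong a renamed copy of the run to a based run of one more step, so that the following hold.*

1. *Only renamings of $t$ in the given frame are applied. Their outputs are regular, and their nulls are known and have the support of their frontier.*
2. *At most $r+1$ indices per class are reserved. The classes of the new terms of the run are among the classes of the frontier terms of $t$.*
3. *Apart from new nulls, the newly explored terms are renamings of at most $r$ terms. Each of these occurs on a path of at most $r$ atoms from an explored term.*
4. *The applied triggers form successive batches, each closed under the renamings of the new frame. Each trigger is unsatisfied even if the rest of its batch is applied first.*

*Sketch.* The difficulty is that copies of $t$ may satisfy each other. We reserve one index per class as a decoy, and treat first the copies that use more decoys. Whatever help a copy could get from its peers, it then already gets from the decoys. The full proof is in Appendix B. ∎

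Afterwards, we may keep only the work done for selected tuples. The proof is again in Appendix B.

**Lemma 8.** *Let a frame $I'$ be obtained from a frame $I$ by uses of Lemma 7 and reservations. For every non-empty set $\mathcal A$ of tuples of $I'$, we can extend $I$ to the factbase*
$$I_{\mathcal A}=I\cup\{\alpha\in I'\mid\mathsf{supp}(\alpha)\subseteq\vec b\text{ for some }\vec b\in\mathcal A\}.$$

## 5 Growing and Recycling Sunflowers

**Definition 9.** A *sunflower at level $i$* is a frame with a single class and an explored term $x$, its *root*, with two properties. First, $\mathtt T(i,x[a])$ holds for all indices $a$. Second, $\mathsf{val}(x[a])\ne\mathsf{val}(x[a'])$ whenever $a$ and $a'$ have different colours.

**Example 10.** The factbase $F_n$ is a sunflower at level 0, with size $n$ and any margin. Its indices are the constants $s^0_i$ and $s^1_i$, coloured by their superscripts. Each is explored and is its own support, and all atoms are regular.

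Running scripts uses up indices and margin. The next proposition replenishes both. It holds whatever the width of $\mathcal R'$.

**Proposition 11.** *There is a constant $\kappa$ such that, for all sufficiently large $n$, every sunflower $I$ at level 0 with size $n$ and margin $\mu$ extends to a sunflower at level $d$ with size $(n/\kappa)^2$ and margin $\rho$, in which all terms of $I$ are fixed.*

*Sketch.* We build trees of height $d$ with one class per leaf. The rules cannot explore most leaves deeply. By a pigeonhole argument, there are two leaves such that every term near the resulting tree depends on both or on neither. Pairs of indices at these leaves become the new indices. The full proof is in Appendix C.1. ∎

Small width allows us to return to level 0.

**Proposition 12.** *Suppose that $\mathcal R'$ has width less than $m$. There is a constant $\kappa$ such that, for all sufficiently large $n$, every sunflower at level $d$ with size $n$ and margin $\rho$ extends to a sunflower at level 0 with size $n/\kappa$ and margin $\mu$.*

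*Sketch.* We run the join script on many groups of $m$ lists, and keep undecided at which position the lists of a group share an entry. A piece with fewer than $m$ atoms overlooks one list. Hence, if a common entry satisfies it, so does an entry common to only $m-1$ lists. At the end two positions are still undecided. For one of them, the answer depends on the group even when the lists share their entry there. Rule (16) turns these answers into new roots. The full proof is in Appendix C.2. ∎

## 6 No Bounded Normal Form for the Restricted Chase

**Theorem 13.** *Let $k\ge1$. The rule set $\mathcal R_{k+1}$ is constant-free, has arity at most 5 and at most $k+1$ atoms per head, and belongs to $\mathit{CT}^{\mathbb R}_{\forall\forall}$. Every reformulation of $\mathcal R_{k+1}$ of width at most $k$ has an infinite fair $\mathbb R$-derivation from some variable-free factbase over the predicates of $\mathcal R_{k+1}$.*

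*Proof.* The first part follows by inspection and from Proposition 2. Let $m=k+1$, and let $\mathcal R'$ be a reformulation of width at most $k$. If $\langle\mathcal R',F_1\rangle$ has an infinite fair derivation, we are done. Otherwise the assumption of Section 4 holds.

Take a common constant $\kappa$ for Propositions 11 and 12, and some $n\ge\kappa^3$ large enough for both. Start from $F_n$, viewed as in Example 10. Given a sunflower $I$ at level 0 with size $n$ and margin $\mu$, perform the following round.

1. Extend $I$ by Proposition 11.
2. Go through the finitely many triggers on $I$, and apply each one that is still unsatisfied. Their frontiers are now fixed. Declaring their nulls fixed leaves the sunflower, its size and its margin intact.
3. Extend the result by Proposition 12.

We obtain a sunflower at level 0 with margin $\mu$ and size $n^2/\kappa^3\ge n$, so the round can be repeated forever. Each round creates a null, since the root obtained in item 1 is movable and hence not a term of $I$. By item 2, every trigger is satisfied at the latest in the round after it appears. The derivation is therefore infinite and fair. ∎

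**Corollary 14.** *No normalisation procedure, computable or not, both preserves termination of the $\mathbb R$-chase and produces rule sets of bounded head size, or even of bounded width.*

**Corollary 15.** *Let $\mathcal H_k$ be the class of rule sets that have a reformulation in $\mathit{CT}^{\mathbb R}_{\forall\forall}$ with at most $k$ atoms per head. Then $\mathcal H_1\subsetneq\mathcal H_2\subsetneq\mathcal H_3\subsetneq\cdots$. The same holds with width in place of head size.*

## 7 Conclusion

For the termination of the restricted chase, no bound on head size can be assumed without loss of generality. The applicability test evaluates a join of all head atoms at once. Rules with smaller heads can compute the same join, but a fair derivation can always make the answer arrive too late. Giving priority to Datalog rules removes this delay, which explains the contrast in Table 1.

Three limits of our result suggest further questions. First, $\mathcal R_m$ is neither linear nor guarded, so bounded normal forms may still exist for those classes. Second, its termination relies on fairness when the levels are cyclic, and we do not know whether the hierarchy is strict for rule sets all of whose derivations, fair or not, are finite. Third, we use the fact that factbases and queries range over all original predicates, as in the definition of Carral et al. The theorem makes no claim about settings with separate input and output predicates.

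## A Proofs of Section 3

**Proof of Proposition 2.** Let $J$ be the result of a fair $\mathbb R$-derivation from $\langle\mathcal R_m,F\rangle$. Call the terms of $F$ *initial*.

1. By inspection, $\mathtt B$- and $\mathtt{Lt}$-atoms contain only initial terms, and the level argument of every $\mathtt T$-, $\mathtt{Nd}$-, $\mathtt{Lst}$- or $\mathtt C$-atom is initial. The first argument of a $\mathtt{Sub}$-, $\mathtt C$- or $\mathtt{Sc}$-atom is initial or a node. The second argument of an $\mathtt{Sc}$-atom is initial or a cell. Rule (15) is applied at most once per frontier. It therefore suffices to show that there are finitely many nodes and cells.

2. If there is no brake, there are no nodes or cells. If some brake is real in $J$, then fairness and Rules (3) and (2) make all brakes real after finitely many steps. From then on, every trigger of (5) or (11) is satisfied.

   So assume that there is a brake and that none is real. Then $\mathtt{Lt}$ is a strict partial order. Moreover, an $\mathtt{Nd}$- or $\mathtt C$-atom with a real last argument is in $F$ or was created together with that argument.

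3. Let $\Omega$ be a set of terms such that $J$ has finitely many atoms $\mathtt{Sub}(w,y)$ with $w\in\Omega$. Then finitely many cells have their owner in $\Omega$.

   Indeed, such a cell at level $v$ stems from an atom $\mathtt C(w,v,x,y,b)$ that is in $F$ or is produced by (10). In the latter case $\mathtt{Sub}(w,y)$ holds, and $x$ is initial, equal to $w$, or a cell of owner $w$ at a lower level. The claim follows by induction along $\mathtt{Lt}$.

4. If $\mathtt{Sub}(w,y)\in J$ and $w$ is initial, then $y$ is initial by item 2. By item 3, finitely many cells have an initial owner. If Rule (13) adds $\mathtt A_j(w,l,v,y)$ with $w$ initial, then $v$ and $y$ are initial, and $l$ is initial or one of these cells. Hence there is a step $\tau$ after which Rule (13) adds no atom with an initial first argument.

5. Let $w$ be a node. No atom of $F$ mentions $w$, and no $\mathtt C$-atom ends in $w$. Thus, if $\mathtt{Sc}(w,l,z)$ holds, then $l$ is a cell with a unique chain $w=z_0,\dots,z_n=l$, and $z$ is on that chain. The atoms $\mathtt{Sc}(w,l,z_i)$ can only be derived in decreasing order of $i$. By (14), when $\mathtt{Sc}(w,l,w)$ appears, $\mathtt A_j(w,l,v,y)$ is present for every $j$ and every entry $(v,y)$ of $l$. Rule (13) produces no other atoms for $w$ and $l$.

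6. Suppose that Rule (15) is applied after step $\tau$ to $(w_j,l_j)_{j\le m}$. Then there are no initial $v$ and term $y$ such that $\mathtt A_j(w_j,l_j,v,y)\in J$ for all $j$.

   Indeed, such atoms are in $F$ or are produced by (13). By items 4 and 5 they would have been present before the application, and the trigger would have been satisfied.

7. The null created for $v$ by such an application is the third argument of only the $m$ $\mathtt A$-atoms created with it. By item 6, it is never used as $v'$ in Rule (16). So this rule is applied finitely often. By induction along $\mathtt{Lt}$, each level has finitely many nodes and $\mathtt T$-atoms. Hence there are finitely many $\mathtt{Sub}$-atoms and, by item 3, finitely many cells. ∎

**Proof of Lemma 3.** On $F_1$, neither (2) nor (3) is ever applied, so the brake is not real. As $F_1$ has no $\mathtt{Nd}$-, $\mathtt C$- or $\mathtt{Sub}$-atoms, the first claim follows from item 2 above, and we may take $\tau=0$.

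For the second claim, item 5 gives $\mathtt A_j(w_j,l_j,p_q,y^1_q)\in N$ for all $j$. By item 6, Rule (15) was not applied to this sequence of lists. A null created for another sequence cannot be the third argument of all the given atoms. Hence $v$ is initial, and $(v,y)$ is an entry of every $l_j$. This forces $v=p_q$. ∎

## B Proofs of Section 4

**Proof of Lemma 7.** Let the run be based at $\vec a$, and let $S$ be the set of classes of the frontier terms of $t$. The atoms of the run are regular, since their terms are known. So every $t[\vec b]$ is a trigger with a regular body match. By (F1), these triggers correspond bijectively to the choices of $(b_c)_{c\in S}$, and we index them by these choices.

*Batches.* For each $c\in S$, choose an index $o_c\ne a_c$ and reserve it. For $S'\subseteq S$, the *batch* of $S'$ consists of the triggers $t[\vec b]$ with $\{c\in S\mid b_c\ne o_c\}=S'$. The remaining renamings preserve each batch, and they can map any of its members to any other.

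We treat the batches in order of increasing $|S'|$. We maintain a frame with margin $\nu$ in which all triggers of earlier batches are satisfied. Let $I$ be the current factbase. If one trigger of the current batch is satisfied in $I$, then all are, by Lemma 5, and we do nothing.

Otherwise we apply them all. We must check that $t[\vec b]$ is not satisfied in $I\cup O$, where $O$ is the union of the outputs of the rest of the batch. Let $e$ be the following renaming of the *original* frame. In each class $c\in S$, it fixes $b_c$ and sends all other indices to $o_c$. On the other classes it is the identity.

Define $f$ as $e$ on the terms of the original frame. Consider a trigger $t[\vec b']$ that was applied in an earlier batch or contributes to $O$. We define $f$ on its nulls as follows.

- If $e(\vec b')=\vec b'$, the trigger was applied earlier, because $e$ fixes no member of the current batch except $t[\vec b]$. Let $f$ fix its nulls.
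- Otherwise $e(\vec b')$ has more decoy indices $o_c$ than $\vec b'$. So $t[e(\vec b')]$ belongs to an earlier batch and has a witness in $I$. Let $f$ map the nulls to that witness.

The map $f$ is the identity on fixed terms, and it sends $O$ and all regular atoms into $I$. It also fixes the frontier of $t[\vec b]$. By Lemma 5, if this trigger were satisfied in $I\cup O$, it would be satisfied in $I$, a contradiction.

Give each new null the support of its frontier, and declare it explored if it is movable. Declare the outputs regular. Let a renaming $e$ send the nulls of a trigger $t'$ to those of $et'$. Conditions (F1) and (F2) are immediate. Condition (F3) holds because the image of a null under $g$ is determined by its rule, its existential variable and the image of its frontier. The margin is unchanged.

*Prolonging the run.* Now $t$ has a witness $W$, and $W^+$ is regular. The supports of the terms of $W$ contain at most $r$ indices per class in total. Choose a tuple $\vec a'$ that avoids them. Let $e$ send $a_c$ to $a'_c$ for $c\in S$ and fix all other indices. Then $eW^+\cup W^-$ is a witness of $t[\vec a']$. Rename the run to $\vec a'$ and prolong it with this witness.

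Declare all renamings of movable terms of $W^+$ explored. By (F2), each of them lies on a path of at most $r$ atoms from a previously explored term, so margin $\nu-r$ remains. Finally, reserve all indices that occur in $W$. The terms of the chosen witness are now known and have supports within $\{a'_c\mid c\in S\}$. All four claims follow. ∎

**Proof of Lemma 8.** Supports and renamings are taken in $I'$. These renamings also act on every earlier frame of the construction. From each applied batch, keep the triggers whose frontier has its support within a tuple of $\mathcal A$. We show by induction on the batches that this gives an $\mathbb R$-derivation. We also show that it adds exactly those atoms, among the ones added so far, whose support is within a tuple of $\mathcal A$.

Let $t$ be kept because of $\vec b\in\mathcal A$. It has a regular body match before its batch. Renaming this match to $\vec b$ fixes the frontier and gives atoms with support within $\vec b$, which are present by induction. By Lemma 7(4), $t$ is unsatisfied when its turn comes. Its output has support within $\vec b$.

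Conversely, suppose that an atom $\alpha$ with support within $\vec b\in\mathcal A$ is in the output of a trigger $t'$ of the batch. Then $\alpha=\alpha[\vec b]$ is in the output of $t'[\vec b]$, which is in the same batch and is kept. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 11

Let $x$ be the root of $I$. Call the terms and atoms of $I$ *old*.

**1. Building trees.** Split the class into $2^d$ classes with $\lfloor n/2^d\rfloor$ indices of each colour, and reserve the remaining indices. Identify the classes with the leaves of the complete binary tree of height $d$. Choose a tuple $\vec a$ and attach the term $x[a_c]$ to each leaf $c$.

Visit the inner vertices, children before parents. At a vertex of height $i$, run the pair script on the terms attached to its children, with $u\mapsto i-1$ and $v\mapsto i$. Attach the resulting $z$ to the vertex.

We regard all this as one run with fewer than $2^dL_{\rm pair}$ steps, each performed by Lemma 7. By items 1 and 2 of that lemma, the frontier terms and nulls of a step have their classes among the leaves below its vertex.

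**2. Keeping the margin.** We keep a counter for each class $c$, initially $\mu$. Its invariant is that every path of at most that many old atoms, from an explored old term of class $c$, is regular.

New atoms are regular and contain only known terms. Hence a shortest path from the explored terms to an irregular atom, or to an unexplored movable term, uses only old atoms. In particular, the least counter is a margin of the frame.

A regular old atom has at most one index in its support, so a regular path of old atoms stays within one class. By Lemma 7(3), the invariant therefore survives a step if we lower at most $r$ counters, each by $r$.

Whenever a counter drops below $r$, we reserve all indices of its class and delete the class. This keeps Lemma 7 applicable. A deleted class has lost more than $\mu-r=2r^2L_{\rm pair}$, and the total loss is less than $2^dr^2L_{\rm pair}$. So the set $X_0$ of surviving classes has at least $2^{d-1}$ elements. The final frame has size
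$$n'=\lfloor n/2^d\rfloor-(r+1)2^dL_{\rm pair}.$$

**3. The tree depends on all surviving leaves.** Let $w$ be the term attached to the top vertex in the final run, so that $\mathtt T(d,w)$ holds. Take two tuples $\vec b$ and $\vec b'$ whose indices in some class $c\in X_0$ have different colours.

By Lemma 3(1), the value attached to a vertex determines the values attached to its children. The values at leaf $c$ differ, so $\mathsf{val}(w[\vec b])\ne\mathsf{val}(w[\vec b'])$. Taking tuples that differ only in $c$, we see from (F1) that every $c\in X_0$ is a class of $w$.

**4. Two inseparable leaves.** A vertex is *above* a set of leaves if they are all its descendants. We construct sets $X_0\supseteq X_1\supseteq\dots\supseteq X_\rho$ with $|X_i|\ge2^{d-\delta_i}$.

At most $\delta_i+1$ vertices are above $X_i$. For each step at one of these vertices and each frontier term of its trigger, record the set of classes that the term had at the start of the step. This gives at most $rL_{\rm pair}(\delta_i+1)$ sets. By the pigeonhole principle, some $X_{i+1}\subseteq X_i$ with at least $2^{d-\delta_{i+1}}$ elements is contained in or disjoint from each of them.

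Since $d=\delta_\rho+1$, we can pick distinct $c,c'\in X_\rho$.

**5. The new sunflower.** Rename $w$ so that its index in $c'$ has colour 0, and reserve the indices of colour 1 in $c'$. We now define a frame with one class on the same factbase.

- The indices are the pairs $(a,a')\in c\times c'$, with the colour of $a$.
- A term whose former support contains both $a\in c$ and $a'\in c'$ has support $\{(a,a')\}$. All other terms are fixed.
- A renaming that sends $(a,a')$ to $(b,b')$ acts on such a term as the former renaming $a\mapsto b$, $a'\mapsto b'$, which leaves the other classes unchanged.
- An atom with a movable term is regular if it was regular before and none of its terms had exactly one of the classes $c,c'$.
- The explored terms are the renamings of $w$.

Conditions (F1)–(F3) are inherited. By item 3, this is a sunflower at level $d$ with root $w$ and size $n'^2$. Old terms had at most one class, so they are fixed.

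**6. Its margin.** Say that a movable term has *rank* $i$ if it was created at a vertex above $X_i$. Rank $i$ implies rank $i+1$. By item 1, a movable term that once had all classes of $X_i$ has rank $i$. In particular, the explored terms have rank 0.

Let $u$ have rank $i<\rho$, and let $\alpha$ be an atom containing $u$. This atom was added by a renaming $t'$ of the trigger of some step. The frontier of $t'$ carried the indices of $u$ in $c$ and $c'$. So the vertex of that step is above the leaf $c$. It was visited no earlier than the vertex at which $u$ was created, and hence it is above $X_i$.

Renamings preserve the classes of a term. By item 4, each frontier term of $t'$ therefore had either all or none of the classes in $X_{i+1}$, and the nulls of $t'$ had them all. It follows that $\alpha$ is regular in the new frame and that its movable terms have rank $i+1$.

By induction, all paths of at most $\rho$ atoms from explored terms are regular. Finally, $n'\ge n/2^{d+1}$ for large $n$, which gives the claimed size. ∎

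### C.2 Proof of Proposition 12

Let $I$ be the given sunflower and $x$ its root.

**1. Building lists.** Split the class evenly, colour by colour, into classes $1,\dots,\ell$, reserving any remainder. We call these classes *positions*, and put $p_i=d+\ell'+i$.

Use Lemma 7 to run the list script on one root from each position, with $u_i\mapsto d+i$. For every tuple $\vec b$, we obtain a completely scanned list $l[\vec b]$ with owner $w[\vec b]$ and announced entries $(p_i,x[b_i])$. The atoms of this run have known terms and support within $\vec b$. By Lemma 3(1), $\mathsf{val}(l[\vec b])$ has the entries $(p_i,\mathsf{val}(x[b_i]))$ in $N$.

**2. Teams.** A *team* is a sequence $\theta=(\vec b^1,\dots,\vec b^m)$ of tuples. Its *pattern* assigns to each position $i$ the equivalence relation $\{(j,j')\mid b^j_i=b^{j'}_i\}$. Its *colouring* records the colours of all the $b_i^j$. For patterns, and for teams through their patterns, we write $\le$ for "is at least as fine at every position".

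For every possible combination of a pattern and a colouring, choose $n_1$ teams, so that no two chosen teams share an index. The number of combinations is a constant, so we can take $n_1$ proportional to $n$. Reserve all other indices. Apply Lemma 8 to the set $\mathcal A$ of tuples of the chosen teams, and continue from $I_{\mathcal A}$ with the inherited layout.

Every movable term, and every regular atom containing one, now has its support within one tuple of one team. We say that it *belongs* to that team. To *reserve* a team is to make its terms fixed. As before, atoms left without movable terms become regular.

For $\theta\le\theta'$, replacing each index of $\theta$ by the corresponding index of $\theta'$ defines a map $f_{\theta\theta'}$ on the terms of $\theta$. We extend it by the identity on fixed terms. These maps have the following properties:

- (M1) $f_{\theta\theta}$ is the identity, and $f_{\theta'\theta''}\circ f_{\theta\theta'}=f_{\theta\theta''}$.
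- (M2) $f_{\theta\theta'}$ sends the regular atoms and explored terms of $\theta$ to regular atoms and explored terms of $\theta'$.
- (M3) $f_{\theta\theta'}$ preserves $g$ if $\theta$ and $\theta'$ have the same colouring.

We also use the following consequence of (F1):

$(\ast)$ Two terms of $I_{\mathcal A}$ with the same support and the same image under $f_{\theta\theta'}$ are equal.

This holds because some renaming maps the image of their support back.

**3. The invariant for the join.** We maintain a set $P$ of *open* positions and a pattern $\pi$. The pattern is discrete on $P$ and is nowhere the total relation. For $Z\subseteq P$, let $\pi+Z$ be $\pi$ made total on $Z$.

A team is *live* if it is not reserved. All live teams have patterns between $\pi$ and $\pi+P$. Whenever this interval shrinks, we reserve the teams that fall outside it. Within the interval, each combination of a pattern and a colouring will lose only boundedly many teams. For large $n$, the teams chosen below therefore exist. Initially, all positions are open and $\pi$ is discrete.

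Each live team $\theta$ has a run $\eta_\theta$ of the join script, which starts on its $m$ lists. The terms of this run are fixed or are explored terms of $\theta$, and
$$f_{\theta\theta'}\circ\eta_\theta=\eta_{\theta'}\qquad\text{for live }\theta\le\theta'.$$
The atoms added for $\theta$ during the join are regular, and their movable terms occur in $\eta_\theta$. Properties (M1)–(M3) continue to hold.

**4. One step of the join.** Let $t_\theta$ be the next trigger of $\eta_\theta$.

*(a) A decoy.* Choose a live team $o$ with pattern $\pi+P$ and reserve it. Apply $t_o$ if it is unsatisfied, and declare its nulls fixed. The maps $f_{\theta o}$ remain available during this step.

*(b) Closing positions.* Consider the movable terms of $\eta_\theta$ that were already in $I_{\mathcal A}$. Their sets of positions do not depend on $\theta$. For each such term that has an open position, remove one of these positions from $P$. The pattern $\pi$ stays discrete there. We then have:

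$(\ast\ast)$ For live $\theta\le\theta'$, a movable term $u$ of $\eta_\theta$ shares its image under $f_{\theta\theta'}$ with no other term $u'$ of $\theta$.

This is clear for nulls created during the join, which correspond bijectively between live teams. Otherwise, suppose that $u$ and $u'$ have the same image, and that their supports lie in tuples $j$ and $j'$ of $\theta$. They have the same positions, and tuples $j$ and $j'$ of $\theta'$ agree on them.

If $u$ has no open position, the patterns of $\theta$ and $\theta'$ coincide on these positions. If it has one, it also has a position that we just closed, and this forces $j=j'$. In both cases $u$ and $u'$ have the same support, so $u=u'$ by $(\ast)$.

*(c) The pieces.* We treat the pieces of the rule of $t_\theta$ one at a time. For the current piece, split $P$ into halves $Z$ and $Z'$, and choose a live team $\theta^*$ with pattern $\pi+Z$.

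**Case A: $t_{\theta^*}$ is unsatisfied.** Set $P:=Z$ and apply $t_\theta$ for every live $\theta$.

To see that this is allowed, suppose that $t_\theta$ becomes satisfied once the outputs for the other live teams are added. Define $f$ as follows:

- on the terms of $\theta$, it is $f_{\theta\theta^*}$;
- on the terms of each other live team $\theta'$, it is $f_{\theta'o}$;
- it maps the nulls of each $t_{\theta'}$ to a witness of $t_o$.

By (M2) and Lemma 5, $t_{\theta^*}$ was already satisfied, a contradiction.

Prolong the runs with the outputs, and declare the new nulls explored. Extend each $f_{\theta\theta'}$ by sending the nulls of $t_\theta$ to those of $t_{\theta'}$. The invariant holds, with (M3) following from the definition of $g$. The step ends here, and any witnesses found for earlier pieces are ignored.

**Case B: $t_{\theta^*}$ is satisfied.** Let $W$ be a witness of the current piece for $t_{\theta^*}$. The atoms of $W^+$ are regular and belong to $\theta^*$. For each of them that lies in $I_{\mathcal A}$, choose a number $j$ such that tuple $j$ of $\theta^*$ contains its support. **Since $|W|<m$, some $j_0\in\{1,\dots,m\}$ is not chosen.** This is the only use of the bound on the width.

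Let $\pi'$ agree with $\pi$ outside $Z$. On $Z$, give it the two blocks $\{j_0\}$ and $\{1,\dots,m\}\setminus\{j_0\}$. Choose a live team $\theta$ with pattern $\pi'$ that has no term in $W^-$.

Let $D$ consist of the movable terms of $\eta_\theta$, together with the terms of $\theta$ in $I_{\mathcal A}$ whose support lies in some tuple $j\ne j_0$. The patterns of $\theta$ and $\theta^*$ coincide once $j_0$ is ignored. By $(\ast)$ and $(\ast\ast)$, the map $f_{\theta\theta^*}$ is therefore injective on $D$.

Every atom of $W^+$ is the image of a regular atom of $\theta$ whose movable terms lie in $D$. For an atom of $I_{\mathcal A}$, rename its chosen tuple to the corresponding tuple of $\theta$. For an atom added during the join, take the corresponding output atom for $\theta$.

Hence $f_{\theta\theta^*}$ maps some set $V$ of regular atoms of $\theta$ isomorphically onto $W^+$. As $D$ contains the movable frontier terms of $t_\theta$, the set $V\cup W^-$ is a witness of the piece for $t_\theta$.

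Reserve the at most $r$ teams that have a term in $W^-$, and set $\pi:=\pi'$ and $P:=Z'$. The new pattern is discrete on $P$ and nowhere total. For every live $\theta'$, use $f_{\theta\theta'}(V)\cup W^-$ as the witness of the piece. These choices are compatible by (M1). Proceed to the next piece.

If all pieces fall under Case B, their witnesses together prolong the runs. Declare their movable terms explored. These terms lie on paths of at most $r$ atoms from frontier terms, so the margin drops by at most $r$. The invariant holds again.

**5. The answer depends on the team.** In each step, $P$ loses at most one position per term of the join script and is halved at most $r$ times. By the choice of $\ell$, two positions $q_1,q_2$ are still open at the end. Let $v_\theta$ be the term that the complete run of $\theta$ provides for the variable $v$ of Rule (15).

The pattern $\pi$ is nowhere total. So, for every non-empty $Z\subseteq\{q_1,q_2\}$, there is a colouring $\chi_Z$ compatible with $\pi$ in which the $m$ colours at a position are all equal iff that position is in $Z$.

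All live teams with colouring $\chi_Z$ have the same value $\mathsf{val}(v_\theta)$. This follows from (M3), applied to a live team with that colouring and pattern $\pi$. Call this value $\gamma_Z$.

Two roots of $I$ have the same value iff they have the same colour. Lemma 3(2) thus gives
$$\gamma_{\{q_1\}}=p_{q_1}\ne p_{q_2}=\gamma_{\{q_2\}}.$$
Consequently, some $q\in\{q_1,q_2\}$ satisfies $\gamma_{\{q\}}\ne\gamma_{\{q_1,q_2\}}$.

**6. The new sunflower.** Both $\chi_{\{q\}}$ and $\chi_{\{q_1,q_2\}}$ are compatible with $\pi+\{q\}$. Take as indices the live teams with this pattern and one of these two colourings, and give them colours 0 and 1 respectively. Reserve all other teams. A term of $\theta$ has support $\{\theta\}$, and a renaming $e$ acts on it as $f_{\theta,e(\theta)}$. By (M1)–(M3), this is a frame with one class.

The terms $v_\theta$ are renamings of each other, and their values differ between the two colours. They are therefore movable, and hence explored.

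The $m$ lists of each remaining team have the same entry at level $p_q$. Together with $\mathtt{Lt}(0,p_q)$ and the result of the join, its announcements match the body of Rule (16), with $u\mapsto0$ and $v'\mapsto v_\theta$. This match is a based run. Running the mark script by Lemma 7 yields $\mathtt T(0,v_\theta)$ for all remaining indices $\theta$.

We have obtained a sunflower at level 0. Its margin is $\rho-r(L_{\rm list}+L_{\rm join}+L_{\rm mark})=\mu$. Its size is $n_1$ minus a constant, which is at least $n/\kappa$ for a suitable $\kappa$ and all large $n$. ∎
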